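\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\def\ci{\perp\!\!\!\perp}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bZ{{\mathbf Z}}
\def\E{{\mathbb E}}

\begin{document}

\title{Regularity in Bayesian Network Structure Learning:\\
An Impossibility Theorem for All Priors and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A score for Bayesian network structure learning (BNSL) is regular if it never prefers a larger parent set that fits the examples no better. Suzuki proved that the BDeu score is not regular, and proposed a quotient score based on Jeffreys' prior in its place. We prove that the failure extends to \emph{every} prior over the joint distribution that permits some dependence among the variables. It occurs at all sample sizes outside a set whose reciprocals have a finite sum, and for a pair of binary variables it occurs with at most four examples. We then determine which quotient scores with a constant Dirichlet hyperparameter $a$ are regular for all sets of variables: exactly those with $a\leq(\sqrt{17}-3)/4=0.2807\cdots$. In particular, contrary to what has been stated in the literature, the quotient Jeffreys score ($a=1/2$) is not regular, whereas the one with $a=1/4$ is.

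\section{Introduction}

We study how the prior over parameters affects the choice of parent sets in BNSL. Suppose that adding variables to the parent set of $X$ leaves the empirical conditional entropy of $X$ unchanged. The larger model is then more complicated and explains the examples no better, so one expects that its score should not be higher. Suzuki \cite{suzuki} called this requirement regularity.

The most widely used Bayesian score is BDeu \cite{buntine,hgc}, whose sensitivity to its hyperparameter was examined in \cite{sj,skm,ueno}. The main theorem of \cite{suzuki} treats examples in which both the child and the added variables are functions of the current parents. On such examples BDeu favors the addition, so it is not regular, while the quotient score based on Jeffreys' prior does not favor it.

Later work has proceeded one score at a time. Scutari \cite{scutari} related the behavior of BDeu to the maximum relative entropy principle and recommended a score with data-dependent hyperparameters. Silander et al.\ \cite{qnml} proved that two scores based on normalized maximum likelihood are regular. Suzuki and Kawahara \cite{sk} used regularity in branch and bound search. The quotient Jeffreys score is stated to be regular in \cite{suzuki,sk,qnml,hs}.

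These results leave open whether a better prior over the joint distribution would remove the defect of BDeu. One might try unequal hyperparameters, a hyperprior on the equivalent sample size, or a prior that is not Dirichlet at all.

Our main theorem shows that none of these can succeed. If a prior gives positive probability to dependence between $X$ and $Y$ given $Z$, then for almost every sample size there are examples on which $X$ has empirical entropy zero given $Z$, and yet the score strictly prefers adding $Y$. We assume no density, symmetry, or parameter independence. We also bound the first sample size at which this happens. For scores built from a separate prior for each conditional probability table, the conclusion is stronger: score equivalence together with regularity at a single sample size $n\geq 2$ forces all structures to have the same score.

The quotient Jeffreys score is outside the scope of these theorems, because its priors for different sets of variables are not marginals of one prior. Nevertheless, it violates regularity on four examples of five binary variables. We find the exact range of hyperparameters for which scores of this form are regular. In that range, the inequality that \cite{suzuki} proves for deterministic examples holds for all examples with zero empirical conditional mutual information.

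Section 2 fixes the notation and recalls the known results. Section 3 contains the new ones: the main theorem (Theorem 1, Section 3.1), the sample size needed for a violation (Theorem 2, Section 3.2), the conflict with score equivalence (Theorem 3, Section 3.3), and the threshold (Theorem 4, Section 3.4). Section 4 lists the remaining questions. The longer proofs are in the appendices.

\section{Background}

This section defines the scores that we compare and the property that we test.

\subsection{Scores of Bayesian Networks}

Let $V$ be a finite set of at least two variables, each taking finitely many and at least two values. Given $n$ complete examples and $S\subseteq V$, we write $c(s)$ for the number of examples with $S=s$. For a joint distribution $\theta$ of $V$, we write $\theta_s$ for the probability of $S=s$, $\theta_S=(\theta_s)$ for the marginal distribution, and $\theta_{x|u}$, $\theta_{X|U}$ for the conditional ones. Logarithms are natural, and $(b)_n=b(b+1)\cdots(b+n-1)$.

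The score of a directed acyclic graph (DAG) is the product of the conditional scores $Q^n(X|U)$ over its vertices $X$, where $U$ is the parent set of $X$. As in \cite{suzuki}, the prior over structures is uniform. A score is \emph{score equivalent} if Markov equivalent DAGs have the same score for all $n$ and all examples. This is the case whenever
\begin{equation}\label{quot}
Q^n(X|U)=\frac{Q^n(X,U)}{Q^n(U)}
\end{equation}
for some positive quantities $Q^n(S)$, $S\subseteq V$ \cite{suzuki,qnml}.

\subsection{Three Classes of Scores}

Let $w$ be a probability measure on the joint distributions of $V$, and let $\E$ denote expectation under $w$. To avoid division by zero, we assume that the strictly positive distributions have positive $w$-probability. The \emph{coherent score} of $w$ is (\ref{quot}) with
$$Q^n(S)=\E\Big[\prod_s\theta_s^{c(s)}\Big]\ .$$
A Dirichlet prior $w$ gives a BDe score \cite{hgc}, and a symmetric one gives BDeu.

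A \emph{modular score} is specified by a prior $w_{X|U}$ on the strictly positive conditional probability tables for each pair $(X,U)$:
$$Q^n(X|U)=\int\prod_{x,u}\theta_{x|u}^{c(x,u)}\,dw_{X|U}\ .$$
The rows of a table need not be independent under $w_{X|U}$. In both classes, the priors do not depend on $n$ or on the examples.

The \emph{quotient Dirichlet score} with hyperparameter $a>0$ is (\ref{quot}) with
\begin{equation}\label{bdq}
Q^n(S)=\frac{\prod_s(a)_{c(s)}}{(\gamma_Sa)_n}\ ,
\end{equation}
where $\gamma_S$ is the number of possible values of $S$. For $a=1/2$ this is the score based on Jeffreys' prior in \cite{suzuki}.

\subsection{Regularity}

Let $H^n(X|U)=-\sum_{x,u}\frac{c(x,u)}{n}\log\frac{c(x,u)}{c(u)}$.

\begin{definition}[\cite{suzuki}]\rm
A score is \emph{regular at $n$} if, for all $n$ examples, all $X\in V$ and all $U\subseteq U'\subseteq V\setminus\{X\}$,
$$H^n(X|U)\leq H^n(X|U')\ \Longrightarrow\ Q^n(X|U)\geq Q^n(X|U')\ .$$
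It is \emph{regular} if it is regular at every $n\geq1$.
\end{definition}

From now on, $\bX,\bY,\bZ$ are disjoint subsets of $V$ with $\alpha,\beta,\gamma$ possible values, and $\bX,\bY$ are nonempty. For a score of the form (\ref{quot}), put
$$J(n)=\frac1n\log\frac{Q^n(\bX,\bY,\bZ)\,Q^n(\bZ)}{Q^n(\bX,\bZ)\,Q^n(\bY,\bZ)}\ .$$
We call the examples \emph{empirically independent} if
$$c(x,y,z)c(z)=c(x,z)c(y,z)\quad\mbox{for all }x,y,z\ .$$
This is equivalent to $H^n(\bX|\bZ)\leq H^n(\bX|\bY,\bZ)$. Thus regularity says that $J(n)\leq0$ for all empirically independent examples when $\bX$ is a single variable.

Theorem 2 of \cite{suzuki} concerns the special case $x_i=f(z_i)$, $y_i=g(z_i)$ for $i=1,\dots,n$. It gives $J(n)\leq 0$ for (\ref{bdq}) with $a=1/2$, and $J(n)\geq0$ for BDeu. The latter inequality is strict when some value of $\bZ$ is repeated.

\section{Properties of Bayesian Scores}

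We take up the three classes in turn.

\subsection{Every Prior that Permits Dependence is Irregular}

Let $I_z(\theta)$ be the mutual information between $\bX$ and $\bY$ given $\bZ=z$ under $\theta$, taken to be zero if $\theta_z=0$. Put
$$K=\max_z\ \E[\theta_z]\,\E[\theta_zI_z(\theta)]\ .$$
Then $K>0$ unless $\bX\ci\bY|\bZ$ holds for $w$-almost every $\theta$. The following is our main theorem.

\begin{theorem}\rm
Consider the coherent score of any prior with $K>0$. Let $\Lambda$ be the set of $n\geq1$ such that $J(n)\leq0$ for all examples with $x_1=\cdots=x_n$ and $z_1=\cdots=z_n$. Then
$$\sum_{n\in\Lambda}\frac1n<\infty\ .$$
Moreover, $\{1,\dots,m\}\not\subseteq\Lambda$ for every integer $m>\alpha\beta/K$.
\end{theorem}
The proof is in Appendix A.

Thus $\Lambda$ has density zero. For each $n\notin\Lambda$ there are examples with $H^n(\bX|\bZ)=0$ and $J(n)>0$.

The reason is as follows. When $\bX$ and $\bZ$ are constant, every sequence $(y_1,\dots,y_n)$ gives empirically independent examples. A coherent score cannot favor the smaller model on some of these sequences without favoring the larger model on others. Regularity therefore forces exact ties, a strong form of what is called predictive matching \cite{bbfg}. Each tie equates two moments of the prior, and sufficiently many such equations force $K=0$. The last step uses polynomial approximation of $-t\log t$, an idea familiar from entropy estimation \cite{wy}.

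\begin{corollary}\rm
Suppose that the coherent score of $w$ is regular at each $n$ in a set whose reciprocals have an infinite sum (for instance, at all large $n$). Then the variables in $V$ are mutually independent under $w$-almost every $\theta$.
\end{corollary}
Proof. Apply Theorem 1 with $\bX=\{X\}$, $\bY=V\setminus\{X\}$, $\bZ=\emptyset$ for each $X\in V$. \hfill$\Box$

\begin{example}\rm
Suppose that we integrate the BDeu score of each DAG against a common hyperprior on the equivalent sample size. The result need not have the form (\ref{quot}), but Theorem 1 extends to it.

More generally, let $w_0$ be any prior concentrated on $\bX\ci\bY|\bZ$ under which each of $\theta_{\bX\cup\bZ}$ and $\theta_{\bY\cup\bZ}$ has the same law as under $w$. Appendix A shows that Theorem 1 remains true when $e^{nJ(n)}$ is replaced by the Bayes factor of $w$ against $w_0$ for the examples of $\bX,\bY,\bZ$.
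\end{example}

\subsection{How Many Examples a Violation Needs}

The bound $\alpha\beta/K$ depends on the prior. We next ask whether this dependence can be removed.

\begin{theorem}\rm
Let $V=\{X,Y\}$, where $X$ and $Y$ take $\alpha$ and $\beta$ values, and consider coherent scores of priors that are not concentrated on $X\ci Y$.
\begin{enumerate}
\item[(i)] If $\alpha=\beta=2$, every such score fails to be regular at some $n\leq4$.
\item[(ii)] If $\alpha=\beta=2$, some such score is regular at $n=1,2,3$.
\item[(iii)] If $\alpha,\beta\geq4$, then for every $m$ there is a prior with a continuous positive density whose score is regular at $n=1,\dots,m$.
\end{enumerate}
\end{theorem}
The proof is in Appendix B.

Part (i) applies to any pair of binary variables in a larger $V$, by passing to the marginal prior. Part (ii) shows that the number four is best possible. Part (iii) shows that any general bound in Theorem 1 must depend on the prior.

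\subsection{What Score Equivalence Implies for Modular Scores}

If the rows of each table are independent and have positive densities, score equivalence forces a modular score to be BDe \cite{hgc,gh}. Without independence of the rows, other priors are possible \cite{rg}. For all of them, we can remove the exceptional set of Theorem 1 for $n\geq 2$ and prescribe the examples of $\bZ$.

\begin{theorem}\rm
A score equivalent modular score is the coherent score of some prior $w$, and it has the following properties.
\begin{enumerate}
\item[(i)] Suppose that $I_z(\theta)>0$ with positive $w$-probability. For every sequence $(z_1,\dots,z_n)$ containing $z$ at least twice, there are a function $f$ and a sequence $(y_1,\dots,y_n)$ such that $J(n)>0$ when $x_i=f(z_i)$ for all $i$.
\item[(ii)] For any one $n\geq2$, the score is regular at $n$ if and only if all DAGs have the same score on all examples of all sizes.
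\end{enumerate}
\end{theorem}
Proof. We construct $w$ in the manner of \cite{hgc}. Fix an ordering of $V$, draw the tables of the corresponding complete DAG independently, and multiply them. This gives a prior over joint distributions whose moments are the scores of that DAG. Complete DAGs are Markov equivalent, and moments determine a measure on a compact set. Hence all orderings give the same prior $w$.

For disjoint $S,T\subseteq V$, an ordering that begins with $S$ shows that $\theta_S$ and $\theta_{T|S}$ are independent under $w$. An ordering that begins with $U$ and then $X$ shows that $\theta_{X|U}$ has law $w_{X|U}$. So the score is the coherent score of $w$.

(i) By this independence, $J(n)\leq0$ reads
$$\E\Big[\prod_i\theta_{y_i|x_iz_i}\Big]\leq\E\Big[\prod_i\theta_{y_i|z_i}\Big]\ .$$
Suppose that this holds for all $f$ and all $(y_1,\dots,y_n)$. Both sides sum to one over $(y_1,\dots,y_n)$, so equality always holds. Choose two indices with $z_i=z$, put $y_i=y$ at both, and sum over the other $y_i$. Since $x=f(z)$ is arbitrary, we get $\E[\theta_{y|xz}^2]=\E[\theta_{y|z}^2]$ for all $x,y$. Now $\theta_{y|z}=\sum_x\theta_{x|z}\theta_{y|xz}$, and $\theta_{x|z}$ is independent of $\theta_{y|xz}$. Therefore
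$$\E\Big[\sum_x\theta_{x|z}(\theta_{y|xz}-\theta_{y|z})^2\Big]
=\sum_x\E[\theta_{x|z}]\,\E[\theta_{y|xz}^2]-\E[\theta_{y|z}^2]=0\ .$$
Thus $I_z(\theta)=0$ almost surely, a contradiction.

(ii) Suppose that the score is regular at some $n\geq2$. By (i) with $\bX=\{X\}$, $\bY=U\neq\emptyset$ and $\bZ=\emptyset$, we have $X\ci U$ almost surely. Every row of $\theta_{X|U}$ then equals $\theta_X$, so $Q^k(X|U)=Q^k(X)$ for all $k$ and all examples. Hence all DAGs have the same score. Conversely, if all DAGs have the same score, then $Q^n(X|U)$ does not depend on $U$, and regularity holds. \hfill$\Box$

\subsection{The Threshold for Quotient Dirichlet Scores}

The scores (\ref{bdq}) are neither coherent nor modular, so they may still be regular. We begin with the case $a=1/2$.

\begin{example}\rm
Let $X,Y,Z_1,Z_2,Z_3$ be binary, let $U=\{Z_1,Z_2,Z_3\}$, and take the examples in Table \ref{tab}. Then $H^4(X|U)=H^4(X|Y,U)=\log2$. With $a=1/2$,
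$$Q^4(U)=\frac{105/16}{(4)_4}\ ,\quad Q^4(X,U)=Q^4(Y,U)=\frac{9/16}{(8)_4}\ ,\quad Q^4(X,Y,U)=\frac{1/16}{(16)_4}\ .$$
Since $(4)_4=840$, $(8)_4=7920$ and $(16)_4=93024$,
$$Q^4(X|U)=\frac1{110}=0.00909\cdots\ <\ Q^4(X|Y,U)=\frac{55}{5814}=0.00945\cdots\ .$$
So the quotient Jeffreys score is not regular.
\end{example}

\begin{table}[h]
\caption{Examples on which the quotient Jeffreys score adds $Y$ ($n=4$)\label{tab}}
\begin{center}
\begin{tabular}{c|cccc}
\hline
$X$&0&0&1&1\\
$Y$&0&1&0&1\\
\hline
$Z_1Z_2Z_3$&000&000&000&000\\
\hline
\end{tabular}
\end{center}
\end{table}

This does not conflict with Theorem 2 of \cite{suzuki}, because $X$ and $Y$ are not functions of $U$ here. Regularity was inferred in \cite{suzuki} from an asymptotic expansion. Its remainder depends on $\gamma$, and the expansion does not determine the sign of $J(n)$ at a given $n$. The exact answer is as follows.

\begin{theorem}\rm
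Consider the quotient Dirichlet score with hyperparameter $a>0$, and let $a_*=(\sqrt{17}-3)/4$.
\begin{enumerate}
\item[(i)] For every $a$, we have $J(n)\leq0$ if, for each $z$, at least one of $\bX$ and $\bY$ is constant on the examples with $z_i=z$.
\item[(ii)] If $a\leq a_*$, we have $J(n)\leq0$ for all empirically independent examples.
\item[(iii)] If $a>a_*$, then $T_0=a(a+2)(a+3)/(a+1)^3>1$. For each $n\geq4$, there are empirically independent examples of binary variables, with $|\bX|=|\bY|=1$, for which $e^{nJ(n)}\to T_0^{\lfloor n/4\rfloor}$ as $|\bZ|\to\infty$.
\end{enumerate}
The inequalities in (i) and (ii) are strict for $n\geq2$. In particular, the score is regular for every $V$ if and only if $a\leq a_*$.
\end{theorem}
The proof is in Appendix C.

Part (i) contains the Jeffreys half of Theorem 2 of \cite{suzuki}. For $a=1/2$ we have $T_0=35/27$. With enough parents, that score can therefore prefer a useless additional parent by a factor exponential in $n$.

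\section{Concluding Remarks}

The irregularity that Suzuki found in BDeu is shared by every prior over the joint distribution that permits dependence. No change of that prior can remove it, and among modular scores it is the price of score equivalence. If one accepts priors that do not come from a single joint prior, regularity and score equivalence can be had together. For the scores (\ref{bdq}), this happens exactly when $a\leq(\sqrt{17}-3)/4$. Replacing $1/2$ by $1/4$ in the quotient Jeffreys score thus guarantees regularity at no computational cost.

Like regularity itself, these are worst-case statements. They do not say how often a violation occurs under a given generating distribution.

We have not determined whether $\Lambda$ in Theorem 1 can be infinite, nor whether a prior-free bound exists for the pairs $(\alpha,\beta)$ not covered by Theorem 2. It would also be interesting to classify the regular quotient scores when $a$ may depend on $\gamma_S$.

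\section*{Appendix A: Proof of Theorem 1}

We use M\"untz's theorem \cite[Section 4.2]{be}: if $\Lambda$ is a set of positive integers with $\sum_{n\in\Lambda}1/n=\infty$, then $1$ and the $t^n$, $n\in\Lambda$, span a dense subspace of $C[0,1]$.

Fix $z$ attaining the maximum in $K$. Let $\theta,\theta'$ be independent with law $w$, and define random variables in $[0,1]$ by
$$A_{xy}=\theta_{xyz}\theta'_z\ ,\qquad B_{xy}=\theta_{xz}\theta'_{yz}\ .$$
Let $n\in\Lambda$, fix $x$, and put $x_i=x$, $z_i=z$ for all $i$. For every $(y_1,\dots,y_n)$,
$$Q^n(\bX,\bY,\bZ)Q^n(\bZ)\leq Q^n(\bX,\bZ)Q^n(\bY,\bZ)\ .$$
Summed over $(y_1,\dots,y_n)$, both sides give $Q^n(\bX,\bZ)Q^n(\bZ)$. So each of these inequalities is an equality. Taking $y_1=\cdots=y_n=y$, we obtain
\begin{equation}\label{mom}
\E[A_{xy}^n]=\E[B_{xy}^n]\qquad\mbox{for all $x,y$ and all $n\in\Lambda$}\ .
\end{equation}

Let $\phi(t)=-t\log t$, with $\phi(0)=0$. From $\phi(st)=s\phi(t)+t\phi(s)$ and the independence of $\theta$ and $\theta'$,
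\begin{align*}
\sum_{x,y}\E[\phi(A_{xy})]&=\E[\theta_z]\ \E\Big[\sum_{x,y}\phi(\theta_{xyz})+\phi(\theta_z)\Big]\ ,\\
\sum_{x,y}\E[\phi(B_{xy})]&=\E[\theta_z]\ \E\Big[\sum_x\phi(\theta_{xz})+\sum_y\phi(\theta_{yz})\Big]\ .
\end{align*}
Also,
\begin{equation}\label{mi}
\theta_zI_z(\theta)=\sum_x\phi(\theta_{xz})+\sum_y\phi(\theta_{yz})-\sum_{x,y}\phi(\theta_{xyz})-\phi(\theta_z)\ .
\end{equation}
It follows that
\begin{equation}\label{gap}
\sum_{x,y}\big(\E[\phi(B_{xy})]-\E[\phi(A_{xy})]\big)=K\ .
\end{equation}
If $\sum_{n\in\Lambda}1/n=\infty$, then (\ref{mom}) and M\"untz's theorem make the left side of (\ref{gap}) zero. This contradicts $K>0$.

Next, suppose that $\{1,\dots,m\}\subseteq\Lambda$. The polynomial $P(t)=\sum_{k=1}^{m-1}t(1-t)^k/k$ has degree at most $m$, so $\E[P(A_{xy})]=\E[P(B_{xy})]$. On $[0,1]$,
$$0\leq\phi(t)-P(t)=\sum_{k\geq m}\frac{t(1-t)^k}{k}\leq\frac1m\ .$$
Each term of (\ref{gap}) is therefore at most $1/m$, and $m\leq\alpha\beta/K$. This proves Theorem 1.

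For the extension in Example 1, let $A_{xy}$ and $B_{xy}$ instead be $\theta_{xyz}$ under $w$ and under $w_0$. The two marginal likelihoods have the same sum over $(y_1,\dots,y_n)$, so (\ref{mom}) holds as before. Under $w_0$, the expression (\ref{mi}) vanishes, and its terms other than $\phi(\theta_{xyz})$ have the same expectations as under $w$. Hence the left side of (\ref{gap}) equals $\E[\theta_zI_z(\theta)]\geq K$, and both conclusions follow in the same way. \hfill$\Box$

\section*{Appendix B: Proof of Theorem 2}

View $\theta=(\theta_{xy})$ as a matrix with marginals $p=(\theta_x)$ and $q=(\theta_y)$. A \emph{line monomial} is a monomial in the entries of a single row or a single column. Let $\tilde\theta_{xy}=\theta_x\theta'_y$, where $\theta'$ is an independent copy of $\theta$. Writing $\theta^c=\prod_{x,y}\theta_{xy}^{c(x,y)}$, we have
$$Q^n(X,Y)=\E[\theta^c]\ ,\qquad Q^n(X)Q^n(Y)=\E[\tilde\theta^c]\ .$$

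\subsection*{Part (i)}

Suppose that the score is regular at $n=1,\dots,4$. Apply the summation argument of Appendix A with $X$ constant, and again with $Y$ constant. It shows that each line monomial of degree at most four has the same expectation at $\theta$ and at $\tilde\theta$. Put
$$D=\theta_{00}\theta_{11}-\theta_{01}\theta_{10}\ ,\qquad \Pi=\theta_{00}\theta_{01}\theta_{10}\theta_{11}\ ,$$
$$\sigma_k=\theta_{00}^k+\theta_{11}^k\ ,\qquad \tau_k=\theta_{01}^k+\theta_{10}^k\ .$$
The table with all four counts equal to one is empirically independent, so $\E[\Pi(\theta)]\leq\E[\Pi(\tilde\theta)]$.

Since $\sigma_1+\tau_1=1$, we have $2D=(\sigma_1-\tau_1)-(\sigma_2-\tau_2)$. Square this, and use
$$\sigma_1-\tau_1=1-2\tau_1=2\sigma_1-1\ ,\qquad \sigma_2^2+\tau_2^2=\sigma_4+\tau_4+2D^2+4\Pi\ .$$
The result is
$$2D^2-4\Pi=1-4\sigma_1\tau_1-2(1-2\tau_1)\sigma_2-2(1-2\sigma_1)\tau_2-2\sigma_2\tau_2+\sigma_4+\tau_4\ .$$
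A diagonal entry and an off-diagonal entry always share a row or a column. So the right side is a linear combination of line monomials of degree at most four. As $D(\tilde\theta)=0$, we get
$$2\E[D(\theta)^2]=4\E[\Pi(\theta)]-4\E[\Pi(\tilde\theta)]\leq0\ .$$
Thus $X\ci Y$ almost surely, a contradiction.

\subsection*{Part (ii)}

Write $\theta_{xy}=\{1+(-1)^xu+(-1)^yv+(-1)^{x+y}t\}/4$, so that $X\ci Y$ means $t=uv$. Let $h=1/3$, and let $\xi,\eta$ be independent uniform signs. Let $(u,v,t)$ be
$$(0,0,0)\ ,\qquad(\xi h,\eta h,\xi\eta h^2)\ ,\qquad(\xi h,\eta h,0)$$
with probabilities $1/2$, $1/4$, $1/4$. All these $\theta$ are strictly positive, and in the third case $X$ and $Y$ are dependent.

The coordinates of $\tilde\theta$ are $(u,v',uv')$. Both laws are invariant under changing the signs of the first and third coordinates, and of the second and third. Hence the only nonconstant monomials of degree at most three that can have nonzero mean are $u^2,v^2,t^2,uvt$. Under both laws their means are $h^2/2$, $h^2/2$, $h^4/4$, $h^4/4$. So $J(n)=0$ for all examples with $n\leq3$.

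\subsection*{Part (iii)}

Number the values $x=1,\dots,\alpha$ and $y=1,\dots,\beta$. Let $R$ be the space of polynomial functions of $p$. We regard them as polynomials in $p_1,\dots,p_{\alpha-1}$ by substituting $p_\alpha=1-t$, where $t=\sum_{x<\alpha}p_x$. Let $P\subseteq R$ be spanned by all $p_x^k$ with $x\leq\alpha$ and $k\geq0$. The homogeneous part of degree $d$ of an element of $P$ has the form
\begin{equation}\label{form}
\sum_{x<\alpha}b_xp_x^d+b\,t^d\ .
\end{equation}
Define $R'$ and $P'$ in the same way for $q$.

\begin{lemma}\rm
Let $M$ be a finite set of monomials in $p_1,\dots,p_\alpha$, each having at least two nonzero exponents and no exponent equal to one. There is a linear functional on $R$ that vanishes on $P$ and is positive on $M$.
\end{lemma}
Proof. By separation in $R/P$, it suffices to show that no convex combination $G$ of elements of $M$ lies in $P$. Suppose that one does. Among the monomials with positive weight in $G$, let $d\geq2$ be the least sum of the exponents of $p_1,\dots,p_{\alpha-1}$.

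The degree $d$ part of $G$ has no term $p_1^{d-1}p_2$, so $b=0$ in (\ref{form}). Each monomial attaining $d$ is therefore $p_x^dp_\alpha^k$ with $x<\alpha$ and $k>0$. By relabeling, assume that $x=1$ occurs.

The degree $d+1$ part of $G$ consists of negative multiples of these $t\,p_x^d$, together with monomials having no exponent equal to one. Its coefficient of $p_1^dp_2$ is negative, and its coefficient of $p_1^{d-1}p_2p_3$ is zero (here we use $\alpha\geq4$). In the form (\ref{form}) of degree $d+1$, these coefficients are $(d+1)b$ and $d(d+1)b$, a contradiction. \hfill$\Box$

\medskip
Let $L$ be the space of functions of $\theta$ spanned by the line monomials, the polynomials in $p$, and the polynomials in $q$, all of degree at most $m$. Let $\Sigma$ be the set of $\theta$ with $X\ci Y$, parametrized by $(p,q)$.

\begin{lemma}\rm
Restriction to $\Sigma$ maps $L$ injectively into $P\otimes R'+R\otimes P'$.
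\end{lemma}
Proof. Call $p_x$ ($x<\alpha$) and $p_x^k$ ($x\leq\alpha$, $k\geq2$) the basic powers. Those of degree $k$ have linearly independent leading parts. So $1$ and the basic powers extend to a basis $\{e_i\}$ of $R$ whose elements of degree at most $k$ span the polynomials of degree at most $k$, for every $k$. Choose $\{e'_j\}$ likewise for $R'$. On strictly positive $\theta$, the space $L$ is spanned by the following functions:
\begin{itemize}
\item $1$, and the $e_i(p)$ and $e'_j(q)$ of degrees $1,\dots,m$;
\item $q_y^k\,e_i(\theta_{X|y})$, where $q_y^k$ is a basic power and $1\leq\deg e_i\leq k\leq m$;
\item $p_x^k\,e'_j(\theta_{Y|x})$, where $p_x^k$ is a basic power and $1\leq\deg e'_j\leq k\leq m$.
\end{itemize}
(The linear monomials of the last column are covered by $\theta_{x\beta}=p_x-\sum_{y<\beta}\theta_{xy}$, and similarly for the last row.)

On $\Sigma$, each listed function becomes a product $e_i(p)e'_j(q)$ lying in $P\otimes R'+R\otimes P'$. By the degree conditions, two entries of the list give the same product only if it is $p_x^kq_y^k$. In that case both entries are the same function $\theta_{xy}^k$. Distinct products are linearly independent, so the restriction is injective. \hfill$\Box$

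\medskip
Let $\mathcal C$ be the finite set of empirically independent tables $c$ of size at most $m$ in which neither variable is constant. Every nonzero row or column sum of such a table is at least two. So on $\Sigma$, the function $\theta^c=\prod_xp_x^{c(x)}\prod_yq_y^{c(y)}$ is a product of two monomials of the kind in Lemma 1.

Suppose that $\ell+\sum_{c\in\mathcal C}\lambda_c\theta^c$ vanishes on $\Sigma$, where $\ell\in L$ and $\lambda_c\geq0$. Apply the tensor product of the functionals that Lemma 1 gives for $p$ and for $q$. It annihilates $\ell$ and is positive on each $\theta^c$, so every $\lambda_c$ is zero. Lemma 2 then gives $\ell=0$. We call this conclusion $(*)$.

Let $1,\ell_1,\dots,\ell_r$ be a basis of $L$. Let $w_0$ be the prior on $\Sigma$ under which $p$ and $q$ are independent and uniform. For a probability measure $w$, put
$$\Phi(w)=\Big(\Big(\int\ell_i\,dw\Big)_{i\leq r},\ \Big(\int\theta^c\,dw\Big)_{c\in\mathcal C}\Big)\ .$$
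Let $\mathcal K$ be the convex set of vectors $\Phi(w)+(0,\rho)$, where $w$ has a continuous positive density and all $\rho_c\geq0$.

We claim that $\Phi(w_0)\in\mathcal K$. Otherwise there is a nonzero vector $(\mu,\lambda)$ whose inner product with $v-\Phi(w_0)$ is nonnegative for all $v\in\mathcal K$. Then all $\lambda_c\geq0$. Moreover,
$$F=\sum_i\mu_i\ell_i+\sum_c\lambda_c\theta^c-\langle(\mu,\lambda),\Phi(w_0)\rangle$$
has a nonnegative integral against every continuous positive density, so $F\geq0$ everywhere. Since $\int F\,dw_0=0$, it vanishes on $\Sigma$. By $(*)$, $(\mu,\lambda)=0$, a contradiction.

Thus some $w$ with a continuous positive density agrees with $w_0$ on $L$ and satisfies $\int\theta^cdw\leq\int\theta^cdw_0$ for $c\in\mathcal C$. For $n\leq m$, it has the same $Q^n(X)$ and $Q^n(Y)$ as $w_0$. An empirically independent table of size $n\leq m$ either belongs to $\mathcal C$ or has $\theta^c\in L$. In both cases
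$$Q^n(X,Y)\leq\int\theta^c\,dw_0=Q^n(X)Q^n(Y)\ ,$$
which is regularity at $n$. \hfill$\Box$

\section*{Appendix C: Proof of Theorem 4}

Put $A=\gamma a$. By (\ref{bdq}), $e^{nJ(n)}=\rho_n\prod_zT_z$, where
$$\rho_n=\prod_{j=0}^{n-1}\frac{(\alpha A+j)(\beta A+j)}{(A+j)(\alpha\beta A+j)}\ ,\qquad
T_z=\frac{(a)_{c(z)}\prod_{x,y}(a)_{c(x,y,z)}}{\prod_x(a)_{c(x,z)}\prod_y(a)_{c(y,z)}}\ .$$
In the $j$th factor of $\rho_n$, the denominator exceeds the numerator by $jA(\alpha-1)(\beta-1)$. Hence $\rho_1=1$ and $\rho_n<1$ for $n\geq2$. Also $\rho_n\to1$ as $\gamma\to\infty$ with $n,\alpha,\beta$ fixed.

\subsection*{Parts (i) and (iii)}

If $\bX$ or $\bY$ is constant on the examples with $z_i=z$, then $T_z=1$. This proves (i).

For the $2\times2$ table of ones, $T_z=(a)_4\,a^4/\{a(a+1)\}^4=T_0$, and
\begin{equation}\label{t0}
T_0-1=\frac{2a^2+3a-1}{(a+1)^3}
\end{equation}
has the sign of $a-a_*$. Divide the $n$ examples into $\lfloor n/4\rfloor$ blocks of size four and at most three blocks of size one. Give each block its own value of $\bZ$, and let $(X,Y)$ take all four values in each block of size four. Then $e^{nJ(n)}=\rho_nT_0^{\lfloor n/4\rfloor}$, which proves (iii).

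\subsection*{Part (ii)}

It suffices to show $T_z\leq1$ for each observed $z$ when $a\leq a_*$.

\medskip\noindent
\emph{Step 1: reduction to $2\times2$ tables.}
Delete the zero rows and columns of $c(\cdot,\cdot,z)$. What remains is a positive integer matrix of rank one. Its rows are integer multiples of one primitive integer vector, so its entries are $r_is_j$ for positive integers $r_1,\dots,r_k$ and $s_1,\dots,s_l$.

Let $[r]$ be the unit mass at $r$, and define a bilinear form by $B([r],[s])=\log(a)_{rs}$. With $R_i=r_1+\cdots+r_i$ and $S_j=s_1+\cdots+s_j$, telescoping gives
\begin{align*}
\log T_z&=B\Big(\sum_i[r_i]-[R_k],\ \sum_j[s_j]-[S_l]\Big)\\
&=\sum_{i=2}^k\sum_{j=2}^lB\big([R_{i-1}]+[r_i]-[R_i],\ [S_{j-1}]+[s_j]-[S_j]\big)\ .
\end{align*}
So it is enough to prove, for positive integers $r\leq r'$ and $s\leq s'$ with $R=r+r'$ and $S=s+s'$, that
$$T=\frac{(a)_{RS}\,(a)_{rs}\,(a)_{rs'}\,(a)_{r's}\,(a)_{r's'}}{(a)_{rS}\,(a)_{r'S}\,(a)_{Rs}\,(a)_{Rs'}}\leq1\ .$$
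For $r=r'=s=s'=1$ this follows from (\ref{t0}). In every other case,
\begin{equation}\label{three}
\Big(\frac1r+\frac1{r'}\Big)\Big(\frac1s+\frac1{s'}\Big)\leq3\ ,
\end{equation}
which we assume from now on.

\medskip\noindent
\emph{Step 2: $T$ increases with $a$ on $(0,1/3)$.}
Let $h(m)=\sum_{j=0}^{m-1}1/(a+j)$. Then
\begin{align*}
\frac{d}{da}\log T={}&h(rs)+\{h(RS)-h(Rs')\}-\{h(rS)-h(rs')\}\\
&-\{h(r'S)-h(r's')\}-\{h(Rs)-h(r's)\}\ .
\end{align*}
The first term is at least $1/a$, and the second is nonnegative. For $m\leq m'\leq2m$ we have $h(m')-h(m)\leq(m'-m)/m\leq1$. Since $S\leq2s'$ and $R\leq2r'$, this applies to each of the last three braces. So the derivative is at least $1/a-3>0$.

As $a_*<0.281<1/3$, it remains to prove $T\leq1$ for $a=0.281$. We fix this value and put $\kappa=1/2-a=0.219$.

\medskip\noindent
\emph{Step 3: a monotone form of Stirling's formula.}
Define $\omega(m)$ for integers $m\geq1$ by
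\begin{equation}\label{om}
(a)_m=\omega(m)\,m^{m-\kappa}e^{-m}\ .
\end{equation}
Stirling's formula gives $\omega(m)\to\sqrt{2\pi}/\Gamma(a)$. We show that $\omega$ is nondecreasing. We have $\log\{\omega(m+1)/\omega(m)\}=F(m)$, where
$$F(t)=1+\log(t+a)-(t+1-\kappa)\log(t+1)+(t-\kappa)\log t$$
tends to zero as $t\to\infty$. Differentiating twice,
\begin{align*}
F''(t)&=\frac{t(t+1)+\kappa(2t+1)}{t^2(t+1)^2}-\frac1{(t+a)^2}\\
&=\frac{\{3a(1-a)-\frac12\}t^2+(a-2a^3)t+a^2\kappa}{t^2(t+1)^2(t+a)^2}\ .
\end{align*}
All three coefficients in the numerator are positive at $a=0.281$. Thus $F$ is convex on $t>0$ and tends to zero, so $F\geq0$.

\medskip\noindent
\emph{Step 4: conclusion.}
Substitute (\ref{om}) into $T$. The factors $e^{-m}$ cancel, because the indices sum to $2RS$ in both the numerator and the denominator. The factors $m^m$ cancel, because each cell count times the total equals its row sum times its column sum. What remains is
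$$T=\Big(\frac{RS}{rr'ss'}\Big)^{\kappa}\,\omega(RS)\cdot
\frac{\omega(rs)}{\omega(rS)}\cdot\frac{\omega(r's')}{\omega(r'S)}\cdot
\frac{\omega(r's)}{\omega(Rs)}\cdot\frac{\omega(rs')}{\omega(Rs')}\ .$$
By Step 3, the last four ratios are at most one, and $\omega(RS)\leq\sqrt{2\pi}/\Gamma(a)$. With (\ref{three}), this gives
$$T\leq\frac{3^{0.219}\sqrt{2\pi}}{\Gamma(0.281)}\ .$$
The numerator is less than $1.273\times2.507<3.192$. The function $\Gamma$ decreases on $[1,1.4]$, and $\Gamma(1.29)=0.89904\cdots$ \cite[Table 6.1]{as}. Hence
$$\Gamma(0.281)=\frac{\Gamma(1.281)}{0.281}>\frac{0.899}{0.281}>3.199\ .$$
Therefore $T<1$, and (ii) follows. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{as} M. Abramowitz and I. A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.
\bibitem{bbfg} M. J. Bayarri, J. O. Berger, A. Forte, and G. Garc\'{\i}a-Donato. Criteria for Bayesian model choice with application to variable selection. \emph{Annals of Statistics} 40, 2012.
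\bibitem{be} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{buntine} W. Buntine. Theory refinement on Bayesian networks. \emph{UAI}, 1991.
\bibitem{gh} D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. \emph{Annals of Statistics} 25, 1997.
\bibitem{hgc} D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. \emph{Machine Learning} 20, 1995.
\bibitem{hs} H. Huang and J. Suzuki. An efficient procedure for computing Bayesian network structure learning. arXiv:2407.17072, 2024.
\bibitem{rg} D. Rusakov and D. Geiger. On parameter priors for discrete DAG models. \emph{AISTATS}, 2001.
\bibitem{scutari} M. Scutari. Dirichlet Bayesian network scores and the maximum relative entropy principle. \emph{Behaviormetrika} 45, 2018. arXiv:1708.00689.
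\bibitem{skm} T. Silander, P. Kontkanen, and P. Myllym\"aki. On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. \emph{UAI}, 2007.
\bibitem{qnml} T. Silander, J. Lepp\"a-aho, E. J\"a\"asaari, and T. Roos. Quotient normalized maximum likelihood criterion for learning Bayesian network structures. \emph{AISTATS}, 2018. arXiv:2408.14935.
\bibitem{sj} H. Steck and T. Jaakkola. On the Dirichlet prior and Bayesian regularization. \emph{NIPS}, 2002.
\bibitem{suzuki} J. Suzuki. A theoretical analysis of the BDeu scores in Bayesian network structure learning. \emph{Behaviormetrika} 44, 2017. arXiv:1607.04427.
\bibitem{sk} J. Suzuki and J. Kawahara. Branch and bound for regular Bayesian network structure learning. \emph{UAI}, 2017.
\bibitem{ueno} M. Ueno. Learning networks determined by the ratio of prior and data. \emph{UAI}, 2010.
\bibitem{wy} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 2016.
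\end{thebibliography}

\end{document}
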